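\documentclass{article}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp dimension-free comparison of singular and regular\\
ergodic control for Brownian motion with convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player controls a Brownian motion in $\R^d$, without drift and with any
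non-degenerate covariance, through a process of finite variation. He pays the
long-run average of a non-negative, convex and coercive running cost and of a
proportional cost of control, given by an arbitrary, possibly asymmetric, norm.
We compare this singular problem with the regular problems in which a
superlinear function of the speed is paid, and prove that the worst case is
two-sided reflection in an interval. If $G$ is the singular value and $k>1$,
smooth feedback controls can keep the running cost at most $G$ at all times,
with an $L^k$ speed below any number larger than $\kappa_kG$, where
$\kappa_k=\pi(k-1)^{1/k}/\sin(\pi/k)$. This constant is optimal in every
dimension. When the task is to stay in a convex body, the least $L^k$ speed
divided by $\kappa_k$ is non-increasing in $k$. Furthermore, charging $\eps$
times the squared speed multiplies the value by at most
$(1+3\pi\sqrt{\eps G})^2$, and the order $\sqrt\eps$ is optimal. The same factor
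bounds the error made when an equilibrium of a penalized mean-field game with a
convergent market is used in the singular game. The results are illustrated by
examples, including a stronger form of the reverse Cheeger inequality.
\end{abstract}

\section{Introduction}

Singular control describes interventions whose price is proportional to their
size, as in inventory management, harvesting, or trading with transaction costs.
Its ergodic version is also the building block of a growing literature on
stationary mean-field games \citep{CDF,CF}. Nearly all the explicit results in
this area concern one-dimensional states.

We start from the work of \citet{CMO}. Building on \citet{Alvarez}, they prove,
under unimodality and growth conditions, that the best finite variation control
of a linear diffusion is reflection at two levels. They then use the explicit
cost of this policy to find mean-field equilibria. In higher dimension one faces
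a free boundary problem with a gradient constraint \citep{SS,MRT,Hynd,PST}.
Explicit answers then require symmetry, a special structure of the control
\citep{CCF}, or a restriction to normal reflection \citep{CHT}.

The usual remedy is to pass to absolutely continuous controls, by penalizing or
bounding the speed. Gradient constraints have been treated in this way since
\citet{Evans}, and so have mean-field games with singular controls
\citep{FH,CGL}. It is natural to ask how much is lost. One would expect the
answer to depend on the dimension, the correlations and the shape of the costs,
because different directions may have to be controlled on very different time
scales.

Our first aim is to show that, for Brownian motion without drift and for
non-negative coercive convex costs, there is a bound that depends on none of
these. The extremal case is the two-sided problem on an interval. Let $G$ be the
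value of the singular problem, and let $L$ be a convex cost of the speed, with
conjugate $h$. Suppose that $\lambda>0$ solves
\begin{equation}\label{E:intro}
\int_0^\infty\frac{d\rho}{\lambda+h(\rho)}=\frac1G .
\end{equation}
Theorem \ref{T:main} states that the running cost can be kept at most $G$ at all
times, with a mean speed cost that exceeds $\lambda$ by as little as we wish.
The number $\lambda$ cannot be lowered, for any $L$ and in any dimension. For the
problem of staying in a convex body, Theorem \ref{T:berwald} gives the sharp
reverse H\"older inequality between any two moments of the speed, a counterpart
of the inequality of \citet{Berwald} for concave functions. The norm that
measures the control is unrelated to the covariance. In particular, the results
apply to any number of correlated coordinates, each with its own pair of
increasing and decreasing controls.

Our second aim is to quantify the penalization method. Theorem \ref{T:additive}
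gives a rate of the optimal order with an absolute constant, and Theorem
\ref{T:game} transfers it to the $d$-dimensional version of the game of
\citet{CMO}, for markets that converge.

The closest earlier result that we know is the reverse Cheeger inequality for
convex sets, obtained by \citet{Parini} and \citet{Brasco} from an inequality of
P\'olya. In the language of control, it compares quadratic costs with
\emph{normal reflection}, for the Euclidean norm and isotropic noise. Its proof
uses Rayleigh quotients, which are not available for general norms. Even in the
Euclidean case our inequality is stronger, as it allows all finite variation
controls.

The proofs are carried out after a Legendre transform. The convexity of
$M\mapsto\tr M^{-1}$, and its use to combine convex solutions of elliptic
equations, are known from \citet{ALL}, \citet{Colesanti} and \citet{Salani};
\citet{Borell} gives a related argument by stochastic control. Our formula for
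the value is a Legendre form of the upper min--max formula of \citet{Hynd}, and
confinement by regular controls goes back to \citet{LL}. The new observation is
that the transformed confinement problem is linear in the reciprocal
$1/(\lambda+H)$, where $H$ is the Hamiltonian. Averaging the dilations of a
\emph{single} solution therefore changes the Hamiltonian, and \eqref{E:intro}
says that the averaging measure has mass one.

Section \ref{S:control} formulates the control problems and relates their values
to the transformed inequality. Section \ref{S:comparison} contains the comparison
theorems. The mean-field game is considered in Section \ref{S:game}, and three
examples are given in Section \ref{S:examples}. Auxiliary arguments are
collected in an appendix.

\section{Control problem}\label{S:control}

\subsection{Diffusion and controls}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space
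that satisfies the usual conditions, and suppose that $\mathcal F_0$ carries a
uniform random variable. Fix an invertible matrix $\sigma$, and write
\[
\Sigma=\tfrac12\sigma\sigma^{\top},\qquad \mathcal Lu=\tr(\Sigma D^2u).
\]
The following assumption is in force throughout.

\begin{assumption}\label{A:costs}\leavevmode
\begin{itemize}
\item[\rm(i)] The cost of control $q\colon\R^d\to[0,\infty)$ is convex,
positively homogeneous of degree one, and positive outside the origin.
\item[\rm(ii)] The running cost $c\colon\R^d\to[0,\infty]$ is convex, lower
semicontinuous, and finite on a non-empty open set. There are $\alpha,\beta>0$
such that $c(x)\geq\alpha|x|-\beta$ for all $x$.
\end{itemize}
\end{assumption}

We put
\[
q^\circ(p)=\max\{-p\cdot v\colon q(v)\leq1\},\qquad B=\{p\colon q^\circ(p)<1\}.
\]
Two-sided control of each coordinate corresponds to
\begin{equation}\label{E:twosided}
q(v)=\sum_{i=1}^d\big(q_u^iv_i^++q_d^iv_i^-\big),
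\qquad B=\prod_{i=1}^d(-q_u^i,q_d^i).
\end{equation}
A convex body is a compact convex set $K$ with non-empty interior. Its
\emph{confinement cost} $c_K$ equals $0$ on $K$ and $\infty$ elsewhere, and
satisfies (ii).

\begin{definition}
An \emph{admissible control} consists of a bounded $\mathcal F_0$-measurable
initial state $X_{0^-}$ and an adapted c\`adl\`ag process $\xi$, of finite
variation on bounded intervals, with $\xi_{0^-}=0$. The controlled process is
\[
X_t=X_{0^-}+\sigma W_t+\xi_t .
\]
We write $\mathcal A$ for the set of admissible controls, and $Q_t$ for the
variation of $\xi$ on $[0^-,t]$ measured with $q$. The \emph{singular value} is
\[
G=\inf_{\mathcal A}J,\qquad
J=\limsup_{T\to\infty}\frac1T\E\Big(\int_0^Tc(X_t)\,dt+Q_T\Big).
\]
A control is \emph{regular} if $\xi_t=\int_0^tv_s\,ds$. It is a \emph{smooth
feedback} if, in addition, $X_0$ is deterministic and $v_t=v(X_t)$, where $v$ is
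smooth on an open set that $X$ never leaves.
\end{definition}

The freedom to choose the initial state does not affect $G$, since one jump has
no ergodic cost. We call $q(v_t)$ the speed of a regular control.

\begin{definition}
A \emph{speed cost} is a convex function $L\colon[0,\infty)\to[0,\infty)$ with
$L(0)=0$ and $L(s)/s\to\infty$ as $s\to\infty$, whose conjugate
$h(\rho)=\sup_{s\geq0}(\rho s-L(s))$ satisfies
$\int_0^\infty(1+h(\rho))^{-1}d\rho<\infty$. The \emph{regular value} $G_L$ is the
infimum, over regular controls, of
\[
J_L=\limsup_{T\to\infty}\frac1T\E\int_0^T\big(c(X_t)+L(q(v_t))\big)\,dt .
\]
For $e>0$, we define $\Phi_L(e)>0$ by
\begin{equation}\label{E:Phi}
\int_0^\infty\frac{d\rho}{\Phi_L(e)+h(\rho)}=\frac1e .
\end{equation}
\end{definition}

The function $h$ is finite, convex, non-decreasing and superlinear, with
$h(0)=0$. Hence $1/h$ is not integrable at zero, and $\Phi_L$ is well defined,
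continuous and increasing. Our main examples are $L_k(s)=s^k/k$, with $k>1$, and
$L^\eps(s)=s+\eps s^2$, with $\eps>0$. For these (see Appendix \ref{A:constants}),
\begin{gather}
\Phi_{L_k}(e)=\frac{(\kappa_ke)^k}{k},\qquad
\kappa_k=\frac{\pi(k-1)^{1/k}}{\sin(\pi/k)},\label{E:kappa}\\
\Phi_{L^\eps}(e)=e\Big(1+\pi\sqrt{\eps\,\Phi_{L^\eps}(e)}\Big).\label{E:Phieps}
\end{gather}
Note that $\kappa_2=\pi$. We also set $\kappa_1=1$. Speed costs that grow like
$\exp(s^\gamma)$, with $0<\gamma<1$, are allowed as well.

\subsection{Potentials and optimality}

For a speed cost $L$, let $\mathcal D=\R^d$ and
\[
H(p)=\sup_{v}\{-p\cdot v-L(q(v))\}=h(q^\circ(p)).
\]
In the singular case we take $L(s)=s$ and $\mathcal D=B$, so that the same
supremum gives $H=0$ on $\mathcal D$.

For a positive semidefinite matrix $M$, put $\Theta(M)=\tr(\Sigma M^{-1})$, with
$\Theta(M)=\infty$ if $M$ is singular, and $F(M)=1/\Theta(M)$. Completing the
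square, with $A$ ranging over all $d\times d$ matrices, we have
\begin{align}
\Theta(M)&=\sup\big\{2\tr(A^\top\Sigma^{1/2})-\tr(A^\top MA)\big\},
\label{E:Theta}\\
F(M)&=\inf\big\{\tr(A^\top MA)\colon\tr(A^\top\Sigma^{1/2})=1\big\}.\label{E:F}
\end{align}
Thus $\Theta$ is positive, convex, non-increasing and lower semicontinuous,
while $F$ is non-decreasing, positively homogeneous and superadditive.

For a convex function $w$, the symbol $D^2w$ denotes the density of the
absolutely continuous part of its distributional Hessian. The singular part is
positive semidefinite. By Alexandrov's theorem \citep[Theorem 14.25]{Villani}, at
almost every $p$ the function $w$ is differentiable and
\begin{equation}\label{E:alexandrov}
\partial w(p+z)\subset\nabla w(p)+D^2w(p)z+o(|z|).
\end{equation}

\begin{definition}
A \emph{$\lambda$-potential} is a finite convex function $w$ on $\mathcal D$ such
that
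\begin{equation}\label{E:potential}
\Theta(D^2w(p))+c(\nabla w(p))\leq\lambda+H(p)
\qquad\text{for almost every }p\in\mathcal D.
\end{equation}
\end{definition}

This is the Hamilton--Jacobi--Bellman inequality
$\mathcal Lu+c\leq\lambda+H(\nabla u)$, written for the Legendre transform of
$u$. Its left-hand side is convex in $w$. This gives the following stability
result, proved in Appendix \ref{A:stability}.

\begin{lemma}\label{L:stability}
Let $\varphi$ be continuous on an open convex set. Say that a convex function
$w$ on this set has bound $\varphi$ if $\Theta(D^2w)+c(\nabla w)\leq\varphi$
almost everywhere.
\par\noindent{\rm(a)} If $w$ has bound $\varphi$ and $\phi$ is a smooth
probability density with compact support, then $w*\phi$ satisfies the inequality
with $\varphi*\phi$ at every point where it is defined.
\par\noindent{\rm(b)} If $w_n$ has bound $\varphi+\eps_n$, with $\eps_n\to0$, and
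$w_n\to w$ locally uniformly, then $w$ has bound $\varphi$.
\end{lemma}

\begin{theorem}[Verification]\label{T:verification}
Let $L$ be a speed cost. Then $G_L$ and $G$ are finite. If a $\lambda$-potential
for $L$ exists, then for every $\eps>0$ there is a smooth feedback with
$J_L\leq\lambda+\eps$, for which $c(X_t)<\infty$ at all times and $X_t$ converges
in law as $t\to\infty$.
\end{theorem}

\begin{proof}
We first construct one potential by hand. Take a closed ball, of centre $x_0$
and radius $r$, on which $c\leq C<\infty$. Take $a>0$ with
$q^\circ(p)\geq a|p|$, and put $h_0(s)=\min\{h(as),s^2\}$. Define $\zeta$ by
\[
\zeta(0)=\zeta'(0)=0,\qquad \zeta''(s)=\frac{\tr\Sigma}{\lambda_0+h_0(s)},
\]
with $\lambda_0$ so large that $\zeta'\leq r$. Let $b(p)=x_0\cdot p+\zeta(|p|)$.
Since $\zeta''$ is non-increasing, $\zeta'(s)/s\geq\zeta''(s)$, and so
$D^2b(p)\geq\zeta''(|p|)I$. Hence $\Theta(D^2b)\leq\lambda_0+H$, and $b$ is a
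$(\lambda_0+C)$-potential. The finiteness of $G_L$ will thus follow from the
second assertion, and that of $G$ from $s\leq L(s)+h(1)$.

Now let $w$ be a $\lambda$-potential and $0<\delta<1$. Take a smooth probability
density $\phi$ supported in $\{z\colon q^\circ(-z)\leq\delta\}$, and put
\[
w_\delta=\big((1-\delta)w+\delta b\big)*\phi .
\]
By convexity of $h$,
\[
(H*\phi)(p)\leq h(q^\circ(p)+\delta)
\leq(1-\delta)H\Big(\frac p{1-\delta}\Big)+\delta h(1).
\]
Lemma \ref{L:stability}(a) therefore gives, at every $p$,
\begin{equation}\label{E:smooth}
\Theta(D^2w_\delta)+c(\nabla w_\delta)
\leq(1-\delta)\Big[\lambda_\delta+H\Big(\frac p{1-\delta}\Big)\Big],
\end{equation}
where $\lambda_\delta=\lambda+\delta(\lambda_0+C+h(1))/(1-\delta)$. Thanks to the
term $\delta b$, there is $a_\delta>0$ with
$D^2w_\delta(p)\geq a_\delta(1+|p|^2)^{-1}I$. So $\nabla w_\delta$ is a
diffeomorphism of $\R^d$ onto an open set $O$, and $c$ is finite on $O$.

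For $x=\nabla w_\delta(p)$, define $u(x)=(p\cdot x-w_\delta(p))/(1-\delta)$. Then
$\nabla u=p/(1-\delta)$ and $\mathcal Lu=\Theta(D^2w_\delta)/(1-\delta)$. As
$c\geq0$, \eqref{E:smooth} yields
\[
\mathcal Lu+c\leq\lambda_\delta+H(\nabla u)\qquad\text{on }O.
\]
Moreover,
\[
(1-\delta)u(x)+w_\delta(0)=\int_0^1t\,p^\top D^2w_\delta(tp)\,p\,dt
\geq\frac{a_\delta}2\log(1+|p|^2),
\]
so $u$ is bounded below and its sublevel sets are compact in $O$.

The condition
\begin{equation}\label{E:feedback}
v\cdot\nabla u+L(q(v))\leq-H(\nabla u)+\delta
\end{equation}
is convex in $v$, and near each point of $O$ it is satisfied by a constant
vector. A partition of unity gives a smooth $v\colon O\to\R^d$ that satisfies it
everywhere. Consequently,
\begin{equation}\label{E:lyapunov}
\mathcal Lu+v\cdot\nabla u+c+L(q(v))\leq\lambda_\delta+\delta .
\end{equation}
Solve $dX_t=v(X_t)dt+\sigma dW_t$ from $x\in O$, and let $\tau_n$ be the exit
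time from $\{u<n\}$. It\^o's formula gives
\[
\E u(X_{T\wedge\tau_n})
+\E\int_0^{T\wedge\tau_n}\big(c(X_t)+L(q(v_t))\big)dt
\leq u(x)+(\lambda_\delta+\delta)\E(T\wedge\tau_n).
\]
Hence $\P(\tau_n\leq T)\to0$, the process never leaves $O$, and
$J_L\leq\lambda_\delta+\delta$. This is at most $\lambda+\eps$ for small $\delta$.

Finally, \eqref{E:feedback} implies
$q(v)q^\circ(\nabla u)\geq h(q^\circ(\nabla u))-\delta$. Since $h$ is
superlinear, $q(v)\to\infty$ as $|p|\to\infty$. By \eqref{E:lyapunov},
$\mathcal Lu+v\cdot\nabla u\leq-1$ outside a compact subset of $O$. A
non-degenerate diffusion on a connected open set with such a Lyapunov function is
positive recurrent and converges in law \citep[Chapters 3 and 4]{Khas}.
\end{proof}

For the converse we use a vanishing discount. Given a control, write
\[
J^\delta=\delta\,\E\int_{[0,\infty)}e^{-\delta t}\big(c(X_t)\,dt+dQ_t\big)
\]
in the singular case, and replace $dQ_t$ by $L(q(v_t))\,dt$ in the regular case.
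Integration by parts shows that $\limsup_{\delta\to0}J^\delta$ is at most the
ergodic cost of the control.

\begin{theorem}\label{T:existence}
In both the singular and the regular case, if a control satisfies
$\liminf_{\delta\to0}J^\delta<\lambda$, then a $\lambda$-potential exists.
Furthermore, a $\lambda$-potential exists when $\lambda$ is the value, $G$ or
$G_L$.
\end{theorem}

\begin{proof}
Take $\delta_n\to0$ with $J^{\delta_n}<\lambda$. For $n\geq\alpha$, put
$c_n(x)=\inf_y\{c(y)+n|x-y|\}$. These functions are convex and Lipschitz, they
increase to $c$, and $c_n(x)\geq\alpha|x|-\beta$.

Fix $n$. If we replace $c$ by $c_n$, the inequality $J^{\delta_n}<\lambda$ can be
achieved with bounded velocity. Indeed, in the singular case first take
$v_t=(\xi_t-\xi_{t-\tau})/\tau$, where $\xi$ and $Q$ vanish at negative times.
Since $q(v_t)\leq(Q_t-Q_{t-\tau})/\tau$, the discounted cost of control does not
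increase. The state changes by at most a constant times $Q_t-Q_{t-\tau}$, so the
discounted running cost changes by $O(\tau)$. Next, in both cases, replace $v_t$
by $v_t\mathbf 1_{\{|v_t|\leq N\}}$. This does not increase the cost of control.
It changes the running cost by at most a constant times
$\E\int_0^\infty e^{-\delta_nt}|v_t|\mathbf 1_{\{|v_t|>N\}}dt$, which tends to
zero as $N\to\infty$.

With $N=N_n$ chosen in this way, consider
\[
u_n(x)=\inf_{|v|\leq N_n}\E_x\int_0^\infty e^{-\delta_nt}
\big(c_n(X_t)+L(q(v_t))\big)dt .
\]
This function is Lipschitz. It is convex, because the state is affine in $(x,v)$
and the cost is convex. By Jensen's inequality,
$\delta_nu_n(x_0)\leq\lambda$ at $x_0=\E X_{0^-}$. The control set is compact and
the noise is non-degenerate, so dynamic programming and interior elliptic
regularity \citep[Chapters IV and V]{FS} show that $u_n\in C^2(\R^d)$ and
\[
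\mathcal Lu_n+c_n=\delta_nu_n+\max_{|v|\leq N_n}\{-\nabla u_n\cdot v-L(q(v))\}.
\]

As $\E_x|X_t|\geq|x|-N_nt$, we have $u_n(x)\geq\alpha|x|/\delta_n-C_n$. Therefore
$w_n(p)=\sup_x\{p\cdot x-u_n(x)\}$ is finite for $|p|<\alpha/\delta_n$. Take such
a $p$ in $\mathcal D$, and $x\in\partial w_n(p)$. Then $\nabla u_n(x)=p$ and
$u_n(x)\leq u_n(x_0)+p\cdot(x-x_0)$, whence
\begin{equation}\label{E:approx}
\mathcal Lu_n(x)+c_n(x)\leq\lambda+H(p)+\delta_n\,p\cdot(x-x_0).
\end{equation}
The left-hand side is at least $\alpha|x|-\beta$. So, for $p$ in a compact subset
of $\mathcal D$ and $n$ large, $x$ is bounded uniformly in $n$. Along a
subsequence, $w_n-w_n(0)$ thus converges locally uniformly on $\mathcal D$ to a
convex function $w$. Also, the last term in \eqref{E:approx} tends to zero
locally uniformly.

At a point where \eqref{E:alexandrov} holds for $w_n$, differentiation of the
relation $\nabla u_n(\partial w_n(p))=p$ gives $D^2u_n(x)D^2w_n(p)=I$. Hence
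$\mathcal Lu_n(x)=\Theta(D^2w_n(p))$. We now apply Lemma \ref{L:stability}(b) to
\eqref{E:approx}, on relatively compact subsets of $\mathcal D$ and with a fixed
cost $c_j\leq c_n$. Letting $j\to\infty$, we see that $w$ is a
$\lambda$-potential.

In particular, potentials exist for all $\lambda$ above the value. As $\lambda$
decreases to the value, their gradients stay locally bounded, by
\eqref{E:potential} and the growth of $c$. The last assertion follows from
another application of Lemma \ref{L:stability}(b).
\end{proof}

\section{Comparison with the one-dimensional problem}\label{S:comparison}

\subsection{Averaging of dilations}

Let $w$ be a convex Lipschitz function on $\R^d$, and let $\nu$ be a probability
measure on $(0,\infty)$. Define
\[
w^\nu(p)=\int r\big(w(p/r)-w(0)\big)\,\nu(dr).
\]

\begin{lemma}\label{L:mixing}
The function $w^\nu$ is convex and Lipschitz, and for almost every $p$
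\[
\nabla w^\nu(p)=\int\nabla w(p/r)\,\nu(dr),\qquad
F(D^2w^\nu(p))\geq\int\frac1r\,F(D^2w(p/r))\,\nu(dr).
\]
\end{lemma}

\begin{proof}
The integrands are convex, vanish at the origin, and have the Lipschitz constant
of $w$. By Fubini's theorem, distributional derivatives commute with the
integral, which gives the first formula. Discarding the singular parts of the
Hessians of the integrands, we get
$D^2w^\nu(p)\geq\int r^{-1}D^2w(p/r)\,\nu(dr)$ almost everywhere. The second
formula follows because, by \eqref{E:F}, $F$ is an infimum of positive linear
functionals.
\end{proof}

A singular potential is only defined on $B$, so it has to be extended before it
can be averaged.

\begin{lemma}\label{L:extension}
Let $w$ be a singular $\lambda$-potential. Then $\lambda>0$, the set
$K=\{c\leq\lambda\}$ is a convex body, and $w$ has a convex extension to $\R^d$
whose subgradients lie in $K$.
\end{lemma}

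\begin{proof}
As $\Theta>0$, we have $c(\nabla w)<\lambda$ on a subset $B'\subset B$ of full
measure. Hence $\lambda>0$. The set $K$ is compact and convex. Its interior is
non-empty, since $c$ is convex, bounded on some ball, and less than $\lambda$ at
some point. The function
\[
p\mapsto\sup_{p'\in B'}\{w(p')+\nabla w(p')\cdot(p-p')\}
\]
is a supremum of affine functions with slopes in $K$ and with values at most
$w(0)$ at the origin. So it is finite and convex, with subgradients in $K$. It
agrees with $w$ on $B'$, and then on $B$ by continuity.
\end{proof}

\subsection{Convex running costs}

We come to the main result.

\begin{theorem}\label{T:main}
Under Assumption \ref{A:costs}, $0<G<\infty$. For every speed cost $L$ and every
$\eps>0$, there is a smooth feedback such that $c(X_t)\leq G$ for all $t\geq0$
and
\begin{equation}\label{E:main}
\limsup_{T\to\infty}\frac1T\E\int_0^TL(q(v_t))\,dt\leq\Phi_L(G)+\eps .
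\end{equation}
\end{theorem}

\begin{proof}
By Theorems \ref{T:verification} and \ref{T:existence}, $G$ is finite and there
is a singular $G$-potential $w$. Lemma \ref{L:extension} shows that $G>0$, and
extends $w$ to $\R^d$ with subgradients in the convex body $K=\{c\leq G\}$.
Because $c\geq0$, \eqref{E:potential} gives
\begin{equation}\label{E:indicator}
F(D^2w)\geq\frac1G\,\mathbf 1_B\qquad\text{almost everywhere on }\R^d.
\end{equation}
Put $\lambda=\Phi_L(G)$ and $g(\rho)=1/(\lambda+h(\rho))$. This function is
continuous, non-increasing, and tends to zero. The measure
\[
\nu(dr)=-G\,r\,dg(r)
\]
has total mass $G\int_0^\infty g(\rho)\,d\rho$, which equals one by
\eqref{E:Phi}. From Lemma \ref{L:mixing} and \eqref{E:indicator} we obtain, for
almost every $p$, that $\nabla w^\nu(p)\in K$ and
\[
F(D^2w^\nu(p))\geq\int_{\{r>q^\circ(p)\}}\frac{\nu(dr)}{Gr}
=g(q^\circ(p))=\frac1{\lambda+H(p)} .
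\]
So $w^\nu$ is a $\lambda$-potential for the speed cost $L$ and the confinement
cost $c_K$. Theorem \ref{T:verification}, applied to $c_K$, provides the
feedback.
\end{proof}

\begin{remark}
For $L=L_k$, the theorem bounds the long-run $L^k$ norm of the speed by any
number larger than $\kappa_kG$. Let $S_k$ be the infimum, over regular controls,
of the mean running cost plus this norm. Together with H\"older's inequality, we
get $G\leq S_k\leq(1+\kappa_k)G$. In this way, a solution of the regular problem
determines the singular value up to an absolute factor.
\end{remark}

If $L$ is close to the identity, one expects $G_L$ to be close to $G$. To prove
this we must keep the running cost in the averaging. The result says that the
extra cost caused by $L$ is at most the extra cost on an interval whose singular
value is $3G$.

\begin{theorem}\label{T:additive}
Under Assumption \ref{A:costs}, let $L$ be a speed cost with $L(s)\geq s$. Then
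\begin{equation}\label{E:additive}
0\leq G_L-G\leq\Phi_L(3G)-3G .
\end{equation}
In particular, for $L^\eps(s)=s+\eps s^2$ and every $\eps>0$,
\begin{equation}\label{E:rate}
G\leq G_{L^\eps}\leq G\big(1+3\pi\sqrt{\eps G}\,\big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is clear. Let $w$ be any singular $\lambda$-potential, extended
by Lemma \ref{L:extension}, and put $m=\lambda-c(\nabla w)$. Then
$0\leq m\leq\lambda$ almost everywhere on $\R^d$, while $m>0$ and
$F(D^2w)\geq1/m$ almost everywhere on $B$.

Put $\mu=\Phi_L(3\lambda)$, $g=3\lambda/(\mu+h)$ and $\nu(dr)=-r\,dg(r)$. As
before, $\nu$ is a probability measure. Since $L(s)\geq s$, the function $h$
vanishes on $[0,1]$. So $\nu$ is carried by $[1,\infty)$, and
$g(\rho)=\int_{\{r>\rho\}}r^{-1}\nu(dr)\leq1$.

Fix $p$ outside a null set, and write $\rho=q^\circ(p)$ and
\[
S=\int_{\{r>\rho\}}m(p/r)\,\nu(dr)\leq\lambda,\qquad
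I=\int_{\{r>\rho\}}\frac{\nu(dr)}{r\,m(p/r)} .
\]
Lemma \ref{L:mixing} and Jensen's inequality give
\[
\Theta(D^2w^\nu(p))\leq1/I,\qquad c(\nabla w^\nu(p))\leq\lambda-S .
\]
We bound $I$ in two ways. First, $I\geq g(\rho)/\lambda$. Second, by the
Cauchy--Schwarz inequality and $r\geq1$,
\[
IS\geq\Big(\int_{\{r>\rho\}}r^{-1/2}\nu(dr)\Big)^2\geq g(\rho)^2 .
\]
With $y=1/g(\rho)\geq1$, it follows that
\[
\Theta(D^2w^\nu)+c(\nabla w^\nu)
\leq\min\{\lambda y+\lambda,\ \lambda+S(y^2-1)\}
\leq\lambda\min\{y+1,y^2\}.
\]
Now $y^2\leq3y-2$ for $1\leq y\leq2$, and $y+1\leq3y-2$ for $y\geq2$. The last
expression is therefore at most $\lambda(3y-2)=\mu-2\lambda+H(p)$. By Theorem
\ref{T:verification},
\begin{equation}\label{E:general}
G_L\leq\Phi_L(3\lambda)-2\lambda .
\end{equation}
Theorem \ref{T:existence} allows us to take $\lambda=G$, which proves
\eqref{E:additive}.

For $L=L^\eps$, equation \eqref{E:Phieps} reads $\mu=3G+3\pi G\sqrt{\eps\mu}$.
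Thus $\sqrt\mu\leq\sqrt{3G}+3\pi G\sqrt\eps$, and
\[
\mu-2G\leq G\big(1+3\sqrt3\,\pi\sqrt{\eps G}+9\pi^2\eps G\big)
\leq G\big(1+3\pi\sqrt{\eps G}\,\big)^2 .\qedhere
\]
\end{proof}

The proof also supplies the verification result that was missing in the singular
case.

\begin{corollary}\label{C:value}
In both the singular and the regular case, a $\lambda$-potential exists if and
only if $\lambda$ is at least the value. For every control,
$\liminf_{\delta\to0}J^\delta$ is at least the value.
\end{corollary}

\begin{proof}
If a singular $\lambda$-potential exists, then \eqref{E:general} gives
$G\leq\Phi_{L^\eps}(3\lambda)-2\lambda$. By \eqref{E:Phieps}, the right-hand side
tends to $\lambda$ as $\eps\to0$. The rest follows from Theorems
\ref{T:verification} and \ref{T:existence}.
\end{proof}

In particular, the values do not depend on the filtration. We now identify the
extremal problem.

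\begin{proposition}\label{P:sharp}
Let $e>0$ and let $L$ be a speed cost.
\par\noindent{\rm(a)} For $d=1$, $\Sigma=1$, $q(v)=|v|$ and the confinement cost
of $[-1/e,1/e]$, we have $G=e$ and $G_L=\Phi_L(e)$.
\par\noindent{\rm(b)} In every dimension there are confinement problems, with
two-sided costs \eqref{E:twosided} and $G=e$, for which $G_L$ is arbitrarily
close to $\Phi_L(e)$.
\end{proposition}

\begin{proof}
(a) A $\lambda$-potential is a convex function with $|w'|\leq1/e$ and
$w''\geq1/(\lambda+H)$. It exists if and only if $\lambda>0$ and
$\int_{\mathcal D}(\lambda+H(p))^{-1}dp\leq2/e$. Now apply Corollary
\ref{C:value}.

(b) Take $\Sigma=I$, $q(v)=\sum_i|v_i|$ and
$K=[-1/e',1/e']\times[-R,R]^{d-1}$, where $R$ is large and $e'=e-(d-1)/R$. Then
$G=e$, by \eqref{E:explicit} below. The first coordinate of a regular control
confines a one-dimensional Brownian motion to $[-1/e',1/e']$. So (a) and Theorem
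\ref{T:main} give $\Phi_L(e')\leq G_L\leq\Phi_L(e)$. Let $R\to\infty$.
\end{proof}

\begin{remark}
The value $e$ in {\rm(a)} is the cost $\sigma^2(q_u+q_d)/(2(b-a))$ of reflection
in $[a,b]$, as in \citet{Alvarez} and \citet{CMO}. The proposition shows that the
bound in \eqref{E:main} cannot be lowered. By \eqref{E:Phieps}, the interval has
$G_{L^\eps}\geq G(1+\pi\sqrt{\eps G})$, so the order in \eqref{E:rate} is
optimal. We do not claim that the constant $3$ in Theorem \ref{T:additive} is
optimal.
\end{remark}

\subsection{The confinement case}

For a convex body $K$, let $E_1(K)$ be the singular value of the cost $c_K$. For
$k>1$, let
\[
E_k(K)=\inf\ \limsup_{T\to\infty}\Big(\frac1T\E\int_0^Tq(v_t)^k\,dt\Big)^{1/k},
\]
the infimum being over the regular controls that keep $X$ in $K$. By H\"older's
inequality, $E_k(K)$ is non-decreasing in $k$. The next theorem gives the sharp
converse.

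\begin{theorem}\label{T:berwald}
For every convex body $K$ and $1\leq k<l<\infty$,
\begin{equation}\label{E:berwald}
\frac{E_l(K)}{\kappa_l}\leq\frac{E_k(K)}{\kappa_k},
\end{equation}
with equality when $d=1$ and $q(v)=|v|$. Furthermore, for convex bodies $K_0$ and
$K_1$,
\begin{equation}\label{E:BM}
\frac1{E_k(K_0+K_1)}\geq\frac1{E_k(K_0)}+\frac1{E_k(K_1)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal R(K)$ be the set of Borel functions
$g\colon[0,\infty)\to[0,\infty)$ for which there is a convex function $w$ on
$\R^d$ with
\[
\nabla w(p)\in K,\qquad F(D^2w(p))\geq g(q^\circ(p))
\qquad\text{almost everywhere.}
\]
By Lemma \ref{L:mixing}, if $g\in\mathcal R(K)$, then
$\int r^{-1}g(\cdot/r)\,\nu(dr)\in\mathcal R(K)$ for every probability measure
$\nu$ on $(0,\infty)$.

Put $g_1=\mathbf 1_{[0,1)}$. For $k>1$, let $g_k$ be the multiple of
$1/(1+\rho^{k'})$ that has integral one, where $k'=k/(k-1)$. We claim that, for
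$t>0$,
\begin{equation}\label{E:linear}
E_k(K)\leq\kappa_k/t\quad\Longleftrightarrow\quad t\,g_k\in\mathcal R(K).
\end{equation}
For $k=1$, this follows from Corollary \ref{C:value} and Lemma
\ref{L:extension}. For $k>1$, by \eqref{E:kappa}, the left-hand side means that
$G_{L_k}\leq\lambda$ for the cost $c_K$, where $\lambda=\Phi_{L_k}(1/t)$. By
Corollary \ref{C:value}, this holds if and only if $1/(\lambda+\rho^{k'}/k')$
belongs to $\mathcal R(K)$. That function has integral $t$, so it equals
$t\,r^{-1}g_k(\rho/r)$ for some $r>0$. Since $\mathcal R(K)$ is invariant under
such dilations, the claim follows.

Next, there is a positive measure $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{E:mixture}
g_l(\rho)=\int r^{-1}g_k(\rho/r)\,\nu(dr),\qquad\rho>0.
\end{equation}
For $k=1$, take $\nu(dr)=-r\,dg_l(r)$. For $k>1$, use \eqref{E:stieltjes} in the
appendix with $z=\rho^{k'}$ and $\gamma=l'/k'<1$. It represents $g_l$ as a
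positive mixture of the functions $1/(s+\rho^{k'})$, and each of these is a
multiple of a dilation of $g_k$. Integration of \eqref{E:mixture} in $\rho$ shows
that $\nu$ has mass one. Hence $tg_k\in\mathcal R(K)$ implies
$tg_l\in\mathcal R(K)$, and \eqref{E:linear} gives \eqref{E:berwald}. The
equality case is Proposition \ref{P:sharp}(a), after a change of scale.

Finally, the superadditivity of $F$ gives
$\mathcal R(K_0)+\mathcal R(K_1)\subset\mathcal R(K_0+K_1)$. Together with
\eqref{E:linear}, this proves \eqref{E:BM}.
\end{proof}

For $k=2$, Euclidean costs and isotropic noise, \eqref{E:BM} is the
Brunn--Minkowski inequality for the first eigenvalue \citep{BL,Borell}.

\section{Mean-field game problem}\label{S:game}

We now let the running cost depend on the state of a market, as in \citet{CMO}.
Let $f\colon\R^d\to\R^m$ be bounded and continuous, and let $Y$ be the closed
convex hull of its range.

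\begin{assumption}\label{A:game}
For each $y\in Y$, the function $c(\cdot,y)$ satisfies Assumption
\ref{A:costs}{\rm(ii)}. There is a bounded function $\omega>0$, with
$\omega(0^+)=0$, such that for all $x\in\R^d$ and $y\neq y'$ in $Y$,
\begin{equation}\label{E:modulus}
1+c(x,y')\leq\big(1+\omega(|y-y'|)\big)\big(1+c(x,y)\big).
\end{equation}
\end{assumption}

This covers the cost $\|x-y\|$ of following the market, for any norm. It also
covers the multiplicative costs $c_1(x)c_2(y)$, where $c_1$ satisfies Assumption
\ref{A:costs}(ii) and $c_2$ is continuous and positive.

A control $\xi^*$ generates the market $y_t=\E f(X_t^*)$. Let $J(\xi;\xi^*)$ be
the cost $J$ of a control $\xi$ when the running cost is $c(X_t,y_t)$. Let
$J_\eps(\xi;\xi^*)$ be the corresponding cost $J_{L^\eps}$.

\begin{definition}
For $\theta\geq1$, a control $\xi^*$ is a \emph{$\theta$-equilibrium of the
singular game} if
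\[
J(\xi^*;\xi^*)\leq\theta\inf_{\xi\in\mathcal A}J(\xi;\xi^*).
\]
It is a \emph{$\theta$-equilibrium of the penalized game} if it is regular and
the same inequality holds for $J_\eps$, with the infimum over regular controls.
\end{definition}

For the singular game and $\theta=1$, this is the notion of equilibrium of
\citet{CMO}. We write $G(y)$ and $G_\eps(y)$ for the singular and the penalized
values of the cost $c(\cdot,y)$.

\begin{theorem}\label{T:game}
Under Assumption \ref{A:game}, let $\eps>0$.
\par\noindent{\rm(a)} A $\theta$-equilibrium of the penalized game whose market
converges to $y$ is a $\theta'$-equilibrium of the singular game, with
\[
\theta'=\theta\big(1+3\pi\sqrt{\eps G(y)}\,\big)^2 .
\]
\par\noindent{\rm(b)} For every $\theta>1$, the penalized game has a
$\theta$-equilibrium with a convergent market. In it, the player draws at time
zero one of finitely many smooth feedbacks.
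\end{theorem}

\begin{proof}
Suppose that $y_t\to y$. By \eqref{E:modulus}, the functions $1+c(\cdot,y_t)$ and
$1+c(\cdot,y)$ are finite on the same set. There, their ratio is bounded above
and away from zero, and tends to one uniformly. Hence every control has the same
ergodic cost against $y_t$ as against the constant $y$, in both games.

(a) By this observation and \eqref{E:rate},
\[
J(\xi^*;\xi^*)\leq J_\eps(\xi^*;\xi^*)\leq\theta G_\eps(y)\leq\theta'G(y)
=\theta'\inf_{\xi\in\mathcal A}J(\xi;\xi^*).
\]

(b) For each $y\in Y$, Theorems \ref{T:existence} and \ref{T:verification} give a
smooth feedback that converges in law, and whose penalized cost against $y$ is
less than $\theta G_\eps(y)$. By \eqref{E:modulus}, both the cost of this
feedback and $G_\eps$ are continuous in the market state. So the inequality
persists on a neighbourhood of $y$.

Cover $Y$ by finitely many of these neighbourhoods, with controlled processes
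$X^1,\dots,X^n$, and take a subordinate partition of unity
$\chi_1,\dots,\chi_n$. Put $R_i=\lim_{t\to\infty}\E f(X_t^i)\in Y$. Brouwer's
theorem gives $y\in Y$ with $y=\sum_i\chi_i(y)R_i$. Let the player use the $i$-th
feedback with probability $\chi_i(y)$. The market then converges to $y$, and the
penalized cost is at most $\theta G_\eps(y)$.
\end{proof}

\begin{remark}
The order $\sqrt\eps$ in {\rm(a)} is optimal, even without interaction. Every
regular control satisfies $J_{L^{\eps/4}}\leq\frac34J+\frac14J_{L^\eps}$. On an
interval, $G_{L^\eps}=G+\pi G^{3/2}\sqrt\eps+O(\eps)$. So a control that is
optimal for the penalized cost up to $O(\eps)$ has
$J\geq G+\frac\pi3G^{3/2}\sqrt\eps+O(\eps)$.
\end{remark}

\section{Examples}\label{S:examples}

\subsection{Two-sided control of correlated coordinates}

Let $M$ be symmetric and positive definite, and let $K=M\overline B$. For the
costs \eqref{E:twosided}, this set is a parallelepiped. For any $q$, we have
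\begin{equation}\label{E:explicit}
E_1(M\overline B)=\tr(\Sigma M^{-1}).
\end{equation}
The upper bound follows from Corollary \ref{C:value}, with the potential
$\frac12p^\top Mp$. For the lower bound, take $u(x)=\frac12x^\top M^{-1}x$. This
function is convex, and $\nabla u(x)\cdot z\geq-q(z)$ for $x\in K$ and all $z$.
For a control that keeps $X$ in $K$, It\^o's formula then gives
$T\tr(\Sigma M^{-1})\leq\E Q_T+\max_Ku$.

Theorem \ref{T:berwald} now locates all the regular values:
\[
\tr(\Sigma M^{-1})\leq E_k(M\overline B)\leq\kappa_k\tr(\Sigma M^{-1}).
\]

The choice $M=\Sigma$ gives the cheapest convex body of a given volume. Indeed,
every convex body satisfies the Faber--Krahn type inequality
\begin{equation}\label{E:FK}
E_1(K)\geq d\,\Big(\frac{\det\Sigma\;|B|}{|K|}\Big)^{1/d},
\end{equation}
and \eqref{E:explicit} gives equality for $K=\Sigma\overline B$. To prove
\eqref{E:FK}, mollify a singular $E_1(K)$-potential. By Lemma
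\ref{L:stability}(a) and the inequality between the arithmetic and geometric
means, the Hessian of the result has determinant at least
$(d/E_1(K))^d\det\Sigma$. Its gradient is injective, takes values in $K$, and is
defined on a convex subset of $B$ of volume as close to $|B|$ as we wish. The
change of variables formula concludes the argument.

\subsection{Euclidean costs and the first eigenvalue}

Take $\Sigma=I$ and $q(v)=|v|$. Let $\lambda_1(K)$ be the first Dirichlet
eigenvalue of $-\Delta$ in the interior of $K$, and let $\mathrm{Ch}(K)$ be the
Cheeger constant. If $\psi$ is the positive first eigenfunction of a smooth
domain, then $u=-2\log\psi$ solves $\Delta u=2\lambda_1+\frac12|\nabla u|^2$.
It\^o's formula, on smooth domains slightly larger and slightly smaller than $K$,
gives the classical identity $E_2(K)=2\sqrt{\lambda_1(K)}$. On the other hand,
normal reflection in a smooth domain costs its perimeter divided by its volume
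\citep[Theorem 2.4]{CHT}, so $E_1(K)\leq\mathrm{Ch}(K)$. With Theorem
\ref{T:berwald} and Cheeger's inequality, we obtain for every convex body
\begin{equation}\label{E:cheeger}
\frac2\pi\sqrt{\lambda_1(K)}\leq E_1(K)\leq\mathrm{Ch}(K)
\leq2\sqrt{\lambda_1(K)} .
\end{equation}
The comparison between the first and the third terms is the reverse Cheeger
inequality of \citet{Parini} and \citet{Brasco}. We see that it keeps its sharp
constant when normal reflection is replaced by the best finite variation control.
The constant $2$ is also the best one that does not depend on $d$. Indeed, the
unit ball has $E_1=d$ by \eqref{E:explicit}, and $2\sqrt{\lambda_1}\sim d$ as
$d\to\infty$.

This example also shows that convexity is needed when $d\geq2$. One can remove
from a ball many small balls, with small total perimeter and volume, in such a
way that $\lambda_1$ becomes arbitrarily large \citep{RT}. Then $E_1$ stays
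bounded and $E_2$ does not.

\subsection{Joint costs of control}

Split the state into $n$ blocks, with arbitrary non-degenerate correlations
between them. Block $i$ has its own cost $q_i$ and must remain in a convex body
$K_i$. Let $e_i$ be its singular value when it is controlled alone. Suppose that
simultaneous interventions are cheaper, in the sense that
$q(v)=\big(\sum_iq_i(v_i)^k\big)^{1/k}$ for some $k>1$. Then
\[
\Big(\sum_ie_i^k\Big)^{1/k}\leq E_1(K_1\times\dots\times K_n)
\leq\kappa_k\Big(\sum_ie_i^k\Big)^{1/k},
\]
whatever the number and the dimensions of the blocks.

For the lower bound, take $a_i\geq0$ with $\sum_ia_i^{k'}=1$. Then
$q(v)\geq\sum_ia_iq_i(v_i)$. The last assertion of Corollary \ref{C:value},
applied to each block, gives $J\geq\sum_ia_ie_i$, and it remains to maximize over
the $a_i$. For the upper bound, control each block separately by the feedback of
Theorem \ref{T:main} with $L=L_k$, and use H\"older's inequality. Thus
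uncoordinated feedbacks come arbitrarily close to a factor $\kappa_k$ of the best
coordinated singular control.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{L:stability}}\label{A:stability}

(a) We have $\nabla(w*\phi)=(\nabla w)*\phi$. Since the singular part of the
Hessian is positive semidefinite, $D^2(w*\phi)\geq(D^2w)*\phi$. The claim follows
from the monotonicity of $\Theta$ and from Jensen's inequality for the lower
semicontinuous convex functions $\Theta$ and $c$.

(b) Let $\phi_\delta$ be standard mollifiers. For fixed $\delta$, the functions
$w_n*\phi_\delta$ converge locally in $C^2$ to $w*\phi_\delta$. By (a) and lower
semicontinuity, $w*\phi_\delta$ has bound $\varphi*\phi_\delta$. By the
differentiation theorem for measures, as $\delta\to0$ the gradient and the
Hessian of $w*\phi_\delta$ converge almost everywhere to $\nabla w$ and $D^2w$. A
second use of lower semicontinuity ends the proof. \qed

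\subsection{Calculation of the constants}\label{A:constants}

The conjugate of $L_k$ is $\rho^{k'}/k'$. From
$\int_0^\infty(1+s^{k'})^{-1}ds=(\pi/k')/\sin(\pi/k')$ and
$\sin(\pi/k')=\sin(\pi/k)$, we get
\[
\int_0^\infty\frac{d\rho}{\lambda+\rho^{k'}/k'}
=\frac{\pi}{(k'\lambda)^{1/k}\sin(\pi/k)}
=\frac{\kappa_k}{(k\lambda)^{1/k}},
\]
which gives \eqref{E:kappa}. The conjugate of $L^\eps$ is
$((\rho-1)^+)^2/(4\eps)$, and
\[
\frac1\lambda+\int_0^\infty\frac{ds}{\lambda+s^2/(4\eps)}
=\frac{1+\pi\sqrt{\eps\lambda}}{\lambda},
\]
which gives \eqref{E:Phieps}.

Finally, let $0<\gamma<1$. The function $1/(1+z^\gamma)$ is holomorphic and
bounded outside the negative half-line, and vanishes at infinity. Cauchy's
formula on a keyhole contour gives the classical Stieltjes representation
\begin{equation}\label{E:stieltjes}
\frac1{1+z^\gamma}=\frac{\sin\pi\gamma}{\pi}\int_0^\infty
\frac{s^\gamma}{1+2s^\gamma\cos\pi\gamma+s^{2\gamma}}\,\frac{ds}{z+s},
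\qquad z>0 .
\end{equation}

\end{document}
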